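# The Value Function Semi-Algebraic Set via Minimal Subsystems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value functions attained by memoryless stochastic policies in discounted partially observable Markov decision processes (POMDPs). Anderson and Montúfar (2026) described this set by explicit determinantal equations and inequalities. We give a short, self-contained proof of their theorem, with the same polynomials and no assumptions on rank or genericity. The proof makes a single choice: a smallest subsystem of the Bellman and normalization equations that keeps the rank and has a nonnegative solution. This subsystem is automatically square and invertible, and its determinants are the ones in the theorem. No reduction to an equivalent system of full row rank, iterated support reduction, or completion to a basis is needed.

## 1. Introduction

Markov decision processes (MDPs) model an agent whose actions drive a random system and earn rewards. In a partially observable MDP, the agent sees only a signal that depends on the state (Åström, 1965). A memoryless policy chooses actions from the current signal, and its value function lists the expected discounted reward from each initial state. Policy optimization maximizes a linear functional over the set of these value functions, so the shape of the set is of basic interest.

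The main theorem of Anderson and Montúfar (2026, Theorem 4.4) describes this set without quantifiers. For a candidate value function $x$, the policies attaining it are the nonnegative solutions of a linear system $C(x)p=f(x)$. The theorem expresses the solvability of this system through minors.

The work lies in finding an invertible submatrix of $C(x)$, of order $\operatorname{rank}C(x)$, whose subsystem has a nonnegative solution. Two degeneracies complicate this: equations can be redundant, and a solution can have fewer positive entries than the rank. In this work we handle both at once, by minimizing the size of the subsystem while holding its rank fixed.

### 1.1. Contributions

- We obtain the required rows and columns from one minimal choice (Proposition 3.1).
- We deduce the determinantal description at full strength (Theorem 3.3). Beyond the Bellman equation, the proof uses only elementary facts about rank and Cramer's rule.
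- We explain why the determinantal description is the one to prove. Two other characterizations in the same paper, its Theorems 3.9 and 4.2, are stated as equivalences but in general give only necessary conditions (Section 4).

The whole proof of the main theorem is in Section 3.

### 1.2. Related Works

Dadashi et al. (2019) showed that the value functions of a fully observable MDP form a possibly nonconvex polytope. For POMDPs, Müller and Montúfar (2022) described the feasible state-action frequencies by polynomial constraints.

The closest work is Anderson and Montúfar (2026, Appendix D), which contains the only earlier proof of the theorem that we know. It has five steps:

1. Write the Bellman equation as a linear system in the policy.
2. Prove that this system is equivalent to a subsystem of full row rank.
3. Shrink the support of a solution by repeated line searches, then enlarge that support to a basis.
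4. Apply Cramer's rule.
5. Check both inclusions, replacing the column set chosen at first by the new basis.

The statement, the linear system and the use of Cramer's rule are theirs. We replace Steps 2 and 3, and with them the change of columns in Step 5.

In linear programming terms, Proposition 3.1 is the classical existence of a feasible basis, a form of the theorem of Carathéodory (1907). The shortest standard route that we know makes three selections: independent rows, a solution that has minimal support or is an extreme point, and a basis containing its support (see Bertsimas and Tsitsiklis, 1997, Chapter 2; Matoušek and Gärtner, 2007, Chapter 4).

Our minimum-ratio step is the classical one from that route. It also appears in Step 3 above and in Kager's (2022) short proof of Farkas' lemma. Minimal subsystems occur in another proof of Farkas' lemma, by Conforti, Di Summa and Zambelli, who use minimally *infeasible* ones (see von Stengel, 2022). Our contribution is only the choice of what to minimize, which turns the three selections into one.

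## 2. Preliminaries

### 2.1. Markov Decision Processes

A POMDP has finite nonempty sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations. Its data are transition probabilities $\alpha(s,a;s')$, observation probabilities $\beta(s;o)$, rewards $r(s,a)$, and a discount factor $\gamma\in(0,1)$.

Define the matrix $R$ by $(Rp)_o=\sum_a p_{o,a}$. A *policy* is a vector $p\in\mathbb R^{\mathcal O\times\mathcal A}$ with $p\ge0$ and $Rp=\mathbf 1$. It induces a transition matrix and a reward vector,

$$
P^p(s,s')=\sum_{o,a}\beta(s;o)\,p_{o,a}\,\alpha(s,a;s'),
\qquad
r^p(s)=\sum_{o,a}\beta(s;o)\,p_{o,a}\,r(s,a).
\tag{1}
$$

Its value function is $V^p=\sum_{t\ge0}(\gamma P^p)^t r^p$. Since $P^p$ is stochastic and $\gamma<1$, this is the unique solution of the Bellman equation

$$
x=r^p+\gamma P^p x.
\tag{2}
$$

We write $\mathcal V=\{V^p: p\text{ is a policy}\}$ for the set of feasible value functions.

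### 2.2. Subsystems and Minors

Consider a system $Cp=f$, a set $I$ of rows and a set $B$ of columns. We write $C_{I,B}$ and $f_I$ for the corresponding submatrix and subvector. The matrix $C_{I,B,t}$ is $C_{I,B}$ with $f_I$ in place of its $t$-th column.

If $C_{I,B}$ is invertible and $q=C_{I,B}^{-1}f_I$, then Cramer's rule gives

$$
\det C_{I,B,t}\,\det C_{I,B}=q_t\,(\det C_{I,B})^2,
\tag{3}
$$

where $q_t$ is the $t$-th entry of $q$.

A matrix has rank at most $\rho$ exactly when all its minors of order $\rho+1$ vanish. This includes the case where it has no minors of that order.

## 3. Finite Description of the Solution Set

We first treat a general linear system and then turn to the Bellman equation.

### 3.1. Minimal Subsystems of Linear Systems

**Proposition 3.1.** *Let $C$ be a real matrix of rank $\rho\ge1$, and suppose that $Cp=f$ for some $p\ge0$. Then $C$ has an invertible $\rho\times\rho$ submatrix $C_{I,B}$ with $C_{I,B}^{-1}f_I\ge0$.*

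*Proof.* Call a pair $(I,B)$ *admissible* if

$$
\operatorname{rank}C_{I,B}=\rho
\qquad\text{and}\qquad
C_{I,B}\,q=f_I\ \text{ for some } q\ge0 .
$$

The pair consisting of all rows and all columns is admissible. Take an admissible pair with $|I|+|B|$ smallest, and a corresponding $q$. It suffices to show that neither $|I|$ nor $|B|$ exceeds $\rho$.

If $|I|>\rho$, some row of $C_{I,B}$ is a linear combination of the others. Deleting it keeps the rank, and $q$ solves the remaining equations. This contradicts minimality.

If $|B|>\rho$, then $C_{I,B}\,h=0$ for some $h\ne0$. Among the indices with $h_j\neq0$, let $j$ minimize $q_j/|h_j|$. Then $q'=q-(q_j/h_j)\,h$ solves the same equations, has $q'_j=0$, and satisfies

$$
q'_l\ \ge\ q_l-\frac{q_j}{|h_j|}\,|h_l|\ \ge\ 0\qquad\text{for all } l\in B .
$$

So deleting column $j$ leaves a nonnegative solution. It also keeps the rank, because $h_j\ne0$ makes column $j$ a linear combination of the others. This again contradicts minimality. $\square$

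**Remark 3.2.** The argument only needs a solution to survive the deletion of an equation, so we never prove that two systems are equivalent. It also never examines the support of $q$. The case $q_j=0$ is allowed, and a column needed for the rank stays in $B$ even if its coefficient is zero. Hence there is no basis to complete afterwards.

### 3.2. Finite Description for the Bellman Equation

For $x\in\mathbb R^{\mathcal S}$, let $M(x)$ be the matrix with one column $u_{o,a}(x)\in\mathbb R^{\mathcal S}$ for each pair $(o,a)$, where

$$
u_{o,a}(x)_s=\beta(s;o)\Big(r(s,a)+\gamma\sum_{s'}\alpha(s,a;s')\,x_{s'}\Big).
$$

Put

$$
C(x)=\begin{pmatrix}M(x)\\ R\end{pmatrix},
\qquad
f(x)=\begin{pmatrix}x\\ \mathbf 1\end{pmatrix}.
$$

The matrix $C(x)$ has $m=|\mathcal S|+|\mathcal O|$ rows and $k=|\mathcal O||\mathcal A|$ columns, which we number in any fixed order.

**Theorem 3.3** (Anderson and Montúfar, 2026, Theorem 4.4). *For every POMDP, $x\in\mathcal V$ if and only if $C(x)p=f(x)$ has a solution $p\ge0$. Furthermore,*

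$$
\mathcal V=\bigcup_{\rho=1}^{m}\ \bigcup_{\substack{I\subseteq\{1,\dots,m\}\\|I|=\rho}}\ \bigcup_{\substack{B\subseteq\{1,\dots,k\}\\|B|=\rho}}S_{\rho,I,B},
$$

*where $S_{\rho,I,B}$ consists of the points $x$ at which*

- *(i) $\det C_{I,B}(x)\ne0$, and all minors of $C(x)$ of order $\rho+1$ vanish;*
- *(ii) all minors of $[\,C(x)\mid f(x)\,]$ of order $\rho+1$ vanish;*
- *(iii) $\det C_{I,B,t}(x)\,\det C_{I,B}(x)\ge0$ for $t=1,\dots,\rho$.*

*In particular, $\mathcal V$ is semi-algebraic.*

*Proof.* By (1), $M(x)p=r^p+\gamma P^px$. Thus the conditions $C(x)p=f(x)$ and $p\ge0$ say that $p$ is a policy and $x$ solves (2). This proves the first assertion. We now fix $x$ and omit it from the notation.

Let $x\in\mathcal V$. Then $f$ lies in the column space of $C$, so $C$ and $[\,C\mid f\,]$ have the same rank $\rho\le m$, and their minors of order $\rho+1$ vanish. Also $\rho\ge1$, since $R\ne0$. Proposition 3.1 supplies $I$ and $B$ with $\det C_{I,B}\ne0$ and $C_{I,B}^{-1}f_I\ge0$, which is (iii) by (3). Hence $x\in S_{\rho,I,B}$.

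Conversely, let $x\in S_{\rho,I,B}$. By (i), the $\rho$ columns of $C$ indexed by $B$ are independent. By (ii), they span the column space of $[\,C\mid f\,]$. So $f$ is a linear combination of them, with some coefficient vector $q$. The rows in $I$ give $q=C_{I,B}^{-1}f_I$, so $q\ge0$ by (iii) and (3). Padding $q$ with zeros gives a nonnegative solution of $Cp=f$. Hence $x\in\mathcal V$.

Finally, the entries of $C(x)$ and $f(x)$ are affine in $x$, so (i)–(iii) are polynomial conditions. $\square$

## 4. Implications and Examples

**The Theorem Contains Carathéodory's Theorem.** Given finitely many points $v_a\in\mathbb R^n$, take a POMDP with $n$ states, one observation, and rewards $r(\cdot,a)=v_a$. Then $C(0)$ has columns $(v_a,1)$, and $f(0)=(0,1)$. So $0\in\mathcal V$ exactly when $0$ lies in the convex hull of the $v_a$. In that case (i)–(iii) express $0$ as a convex combination of $\rho\le n+1$ of the points.

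Every proof of Theorem 3.3 therefore yields Carathéodory's theorem. In ours, that content is carried by the deletion of one column in Proposition 3.1.

**Rectangular Parametrizations Give Only Necessary Conditions.** For each action $i$, let

$$
E_i=\{p: Rp=\mathbf 1,\ \ 0\le p_{o,a}\le1\text{ for all } o \text{ and all } a\ne i\}.
$$

After the substitution $q^{(i)}_{o,a}=1-2p^{(i)}_{o,a}$, Theorem 4.2 of Anderson and Montúfar (2026) asserts that $x\in\mathcal V$ is equivalent to

$$
\text{for every } i\in\mathcal A \text{ there is } p^{(i)}\in E_i \text{ with } M(x)p^{(i)}=x .
\tag{4}
$$

Their Theorem 3.9 states the same criterion through supporting inequalities, under a hypothesis that holds whenever $p\mapsto(P^p,r^p)$ is injective.

The sets $E_i$ intersect in the set of policies, so (4) is necessary. With two actions each $E_i$ equals the set of policies, so (4) is also sufficient. In general, however, the witnesses $p^{(i)}$ can differ from one another.

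**Proposition 4.1.** *There is a POMDP with three states, three actions and three observations for which $p\mapsto(P^p,r^p)$ is injective on $\mathbb R^{\mathcal O\times\mathcal A}$ and some $x\notin\mathcal V$ satisfies (4).*

The proof is in Appendix A. The example does not affect their proof of the determinantal theorem, which uses neither of these statements.

An exact description by piecewise linear inequalities is still available for every POMDP:

$$
x\in\mathcal V
\iff
y^\top x\le\sum_{o}\max_{a}\,y^\top u_{o,a}(x)\quad\text{for all } y\in\mathbb R^{\mathcal S}.
\tag{5}
$$

Indeed, $x\in\mathcal V$ means that $x$ belongs to the compact convex set $\{M(x)p: p\text{ is a policy}\}$. This set is the intersection of its supporting halfspaces, and the sum in (5) is its support function.

## 5. Conclusion

We derived the determinantal description of POMDP value functions from one observation: a smallest subsystem that keeps the rank and has a nonnegative solution is square and invertible. The argument applies unchanged to any system $C(x)p=f(x)$, $p\ge0$, with polynomial entries and $C(x)\neq0$.

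The simplification concerns the proof. The description itself is unchanged and may list exponentially many pieces, and we have not addressed which of them are redundant.

## Appendix A. Proofs of Results in Section 4

*Proof of Proposition 4.1.* Let $\mathcal S=\mathcal A=\mathcal O=\{1,2,3\}$ and $\gamma=\tfrac13$, and set

$$
\alpha(s,a;s')=\mathbf 1_{\{s'=a\}},\qquad
\beta(s;o)=\tfrac12\,\mathbf 1_{\{o\ne s\}},\qquad
r(s,a)=\mathbf 1_{\{a=s\}} .
$$

View $p$ as a $3\times3$ matrix with rows indexed by observations. Then $P^p=\beta p$ and $\det\beta=\tfrac14$, so $p\mapsto(P^p,r^p)$ is injective.

Take $x=(1,1,1)$. When $Rp=\mathbf 1$, we have $(M(x)p)_s=\tfrac13+\tfrac12\sum_{o\ne s}p_{o,s}$. The equation $M(x)p=x$ then reads

$$
\sum_{o\ne s}p_{o,s}=\tfrac43,\qquad s=1,2,3 .
\tag{6}
$$

This forces the off-diagonal entries of $p$ to sum to $4$. The entries of a policy are nonnegative and sum to $3$, so $x\notin\mathcal V$.

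On the other hand,

$$
p^{(1)}=\begin{pmatrix}-1&1&1\\[2pt] \tfrac23&0&\tfrac13\\[2pt] \tfrac23&\tfrac13&0\end{pmatrix}
$$

lies in $E_1$ and satisfies (6). Permuting rows and columns by the same cyclic shift preserves (6) and gives $p^{(2)}\in E_2$ and $p^{(3)}\in E_3$. Hence $x$ satisfies (4). $\square$
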